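# The Leverage Effect without Volatility Smoothness: Minimax Multi-Scale Inference under Dependent Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-frequency theory for the leverage effect relies on volatility models under which spot variance can be estimated. This paper determines what can be learned without such a model. The log-price is a continuous Itô process with bounded drift and variance, observed at $n$ times under centered, finitely dependent noise of bounded variance. We assume that the response of expected future variance to a return converges, at a given speed, to a bounded limit as the horizon shrinks. We find the minimax error, up to constants, for every modulus of continuity of the variance, from Brownian regularity to none. When the response converges at the usual square-root speed and the variance is merely bounded, the minimax rate is $(\log n)^{-1/2}$, although spot variance has no uniformly consistent estimator. With Hölder exponent $H\in(0,1/2]$, the rate becomes $n^{-H/(2H+1)}$ without noise and $n^{-H/(4H+2)}$ under noise of fixed size. One family of estimators, with harmonic weights across scales, attains all these rates. We also construct a finite-sample confidence interval that needs no smoothness of the variance and adapts to $H$ up to logarithmic factors.

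## 1 Introduction

Volatility tends to rise when prices fall (Black, 1976; Christie, 1982). In high-frequency econometrics, this leverage effect is measured by the quadratic covariation $\langle X,\sigma^2\rangle$ of the log-price and its spot variance over a fixed period. Neither process is seen exactly, since the variance is latent and recorded prices carry microstructure noise.

The standard estimators multiply each return by a change in estimated spot variance. When the variance is an Itô semimartingale, they converge at rate $n^{-1/4}$ without noise and $n^{-1/8}$ under independent noise (Wang and Mykland, 2014; Aït-Sahalia et al., 2017; see also Kalnina and Xiu, 2017). Xiong, Chen and Wang (2025) handle dependent, non-Gaussian noise by shifting the variance windows and averaging over scales, and their 2026 revision reaches $n^{-1/8}$. Liu (2026) proves that $n^{-1/4}$ is minimax without noise and finds the rates under price jumps. Chen et al. (2026) replace the semimartingale by a rough Volterra process and estimate a rescaled covariation. In each of these works, a dynamic model guarantees that the spot variance estimates are accurate.

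It is hard to defend one such model for the whole variance path. That path may combine intraday patterns, fast mean-reverting factors and rough components (Andersen and Bollerslev, 1997; Fouque et al., 2003; Gatheral et al., 2018). Xiong, Chen and Wang propose to apply multi-scale averaging to the leverage effect itself. Their proposal raises two questions. Must spot variance be estimable for the leverage effect to be estimable? And how much can averaging over scales achieve?

Our first contribution answers both questions. We describe a model by two moduli. The modulus $\omega(h)$ bounds the movement of the variance over time $h$, and $\omega\equiv1$ imposes nothing beyond boundedness. The modulus $\beta(h)$ bounds the difference between the response of expected variance to a return at horizon $h$ and the immediate response. For noise of standard deviation at most $\varsigma$, put $N=n/(1+\varsigma\sqrt n)$. For continuous prices with bounded coefficients and finitely dependent noise, we prove that the minimax mean squared error has the order

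$$
r_N^2=\min_{0<h\le1}\left\{\frac{\omega(h)^2}{\log\big(1+Nh\,\omega(h)^2\big)}+\beta(h)^2\right\}. \tag{1}
$$

Table 1 lists special cases. The rates in its first row are the familiar ones. The other rows and formula (1) appear to be new.

**Table 1.** Minimax rates when $\beta(h)=\sqrt h$.

| Modulus $\omega(h)$ | No noise | Noise of fixed size |
|---|---|---|
| $h^{1/2}$ | $n^{-1/4}$ | $n^{-1/8}$ |
| $h^H$, $0<H<1/2$ | $n^{-H/(2H+1)}$ | $n^{-H/(4H+2)}$ |
| of order $\log^{-p}(e/h)$, $p>0$ | $(\log n)^{-p-1/2}$ | $(\log n)^{-p-1/2}$ |
| $1$ (no regularity) | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |

In the last row, the leverage effect is uniformly estimable while spot variance is not. The logarithm in (1) is the gain from averaging over scales. Harmonic weights turn the estimator into a discrete Hilbert transform, and a bounded variance cannot fluctuate strongly at all its scales at once. This remains true when the variance reacts to past prices. The lower bound constructs such a reaction, which hides the leverage effect at all usable scales simultaneously.

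Our second contribution concerns inference. Given $\beta$ and bounds on the coefficients and the noise, we construct a confidence interval that is valid in finite samples with no smoothness of the variance. For $\beta(h)=\sqrt h$, its expected length is within logarithmic factors of the optimum on every Hölder class. Such adaptation is impossible in pointwise problems like density estimation (Low, 1997). It is possible here because irregular volatility produces a random error whose size can be read from the data.

The scope has limits. Price jumps are excluded, and we determine rates rather than sharp constants or limit laws. In the Volterra models of Chen et al. (2026), the immediate response is infinite when leverage is present, so (1) does not apply to them. Our basic error bound, Theorem 1, needs no condition on the response.

Section 2 gives the model and the estimators. Section 3 states the main results. Section 4 treats the choice of scales and the confidence interval, and Section 5 concludes. Proofs are in the Appendix.

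## 2 Methodology

### 2.1 Model Settings

We observe $Y_i=X_{i/n}+\varepsilon_i$ for $i=0,\dots,n$. Fix $K\ge2$ and an integer $q\ge0$. The letter $C$ denotes constants depending only on $K$ and $q$, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm.

**Assumption 1 (Underlying processes).** On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions,

$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad 0\le t\le 1.$$

Here $W$ is an $(\mathcal F_t)$-Brownian motion, and $\mu,\sigma$ are progressively measurable, with $|\mu_t|\le K$ and $c_t:=\sigma_t^2\le K$.

**Assumption 2 (Noise).** The noise is defined on an extension of this space. Conditionally on $\mathcal F$, each $\varepsilon_i$ has mean zero and variance at most $\varsigma^2\le1$, and $(\varepsilon_i)_{i\le j}$ is independent of $(\varepsilon_i)_{i>j+q}$ for every $j$.

The noise need not be stationary or have a third moment, and its conditional law may depend on the price path. The bound $\varsigma$ is known, may depend on $n$, and may be zero. We call $N=n/(1+\varsigma\sqrt n)$ the effective sample size.

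Since $c$ need not be a semimartingale, the target requires a definition. Let $\int_0^t f(s,t)\,dW_s$ be the orthogonal projection of $c_t$ on the square-integrable stochastic integrals with respect to $W$. Define the *response* $\lambda(s,t)=\sigma_sf(s,t)$, which is zero for $s>t$. Equivalently,

$$\lambda(s,t)\,ds=d\big\langle X,\ \mathbb E[c_t\mid\mathcal F_\cdot]\big\rangle_s .$$

This is the covariance between returns and forward variance used by Bergomi and Guyon (2012). It exists under Assumption 1 alone. Because projection is a bounded linear map, $f$ has a jointly measurable version, and projection commutes with integration in $t$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(h)/\sqrt h$ is nonincreasing. It is continuous, satisfies $\omega(h)\ge\sqrt h$ on $(0,1]$, and obeys $\omega(xh)\le\sqrt x\,\omega(h)$ for $x\ge1$. We specify moduli by their values on $(0,1]$. Let $\omega$ and $\beta$ be moduli with $\beta(0+)=0$.

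**Assumption 3 (Response).** There is a progressively measurable process $\ell$ with $|\ell_s|\le K$ such that, for almost every $u\in(0,1)$,

$$\Big(\mathbb E\int_0^{1-u}|\lambda(s,s+u)-\ell_s|^2\,ds\Big)^{1/2}\le K\beta(u).$$

The *leverage effect* is $L=\int_0^1\ell_s\,ds$. It is the covariation of $X$ and $\sigma^2$ in the sense of Russo and Vallois (1995), so it is the usual parameter when $c$ is a semimartingale.

**Proposition 1.** Under Assumptions 1 and 3, as $h\to0$,

$$\frac1h\int_0^{1-h}(X_{t+h}-X_t)(c_{t+h}-c_t)\,dt\to L\quad\text{in }L^2 .$$

We measure the regularity of the variance by

$$\omega_c(h)=\sup_{0<u\le h\wedge1}\Big(\mathbb E\int_0^{1-u}|c_{t+u}-c_t|^4\,dt\Big)^{1/4}.$$

Let $\mathcal P(\omega,\beta)$ be the class of models satisfying Assumptions 1–3 and $\omega_c\le K\omega$. The last condition holds automatically when $\omega\equiv1$.

**Remark 1.** Let $dv_t=b_t\,dt+\varphi_t\,dW_t+dM_t$, where $b,\varphi$ are bounded and $M$ is a square-integrable martingale orthogonal to $W$, possibly with jumps. Let $A$ be any bounded measurable process whose path is $\mathcal F_0$-measurable. This includes any process independent of the other sources of randomness, since its path can be added to $\mathcal F_0$.

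Suppose that $c=v+A$ satisfies Assumption 1. Then $f(s,t)=\varphi_s+\int_s^tf^b(s,y)\,dy$, where $f^b(\cdot,y)$ is the integrand in the projection of $b_y$. By the Cauchy–Schwarz inequality,

$$\mathbb E\int_0^{1-u}\Big|\int_s^{s+u}f^b(s,y)\,dy\Big|^2ds\le u\int_0^1\mathbb Eb_y^2\,dy .$$

For large enough $K$, Assumption 3 therefore holds with $\ell=\sigma\varphi$ and $\beta(h)=\sqrt h$, however irregular $A$ is. For $c=vA$, the same argument applies with $\ell=\sigma A\varphi$, provided $\beta$ also bounds the $L^2$ modulus of $A$.

**Remark 2.** Spot variance is not uniformly estimable on $\mathcal P(1,\beta)$, even in $L^1[0,1]$. With zero drift, the variances $1$ and $1+\frac12\sin(2\pi nt)$ give the same law of the observations.

### 2.2 Estimators and Their Robustness to Noise

#### 2.2.1 Block Statistics

Let $m=q+1+\lceil\varsigma\sqrt n\rceil$ and $\delta=2m/n$, so that $2/N\le\delta\le C/N$. We pre-average (Jacod et al., 2009) over windows separated by gaps:

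$$\bar Y_k=\frac1m\sum_{i=0}^{m-1}Y_{2km+i}.$$

Choose an integer $a\ge4$, and put $\tau=a\delta$ and $G=\lfloor1/\tau\rfloor$. For $b=0,\dots,G-1$, the block $I_b=[b\tau,(b+1)\tau)$ supplies a return and a variance estimate:

$$
R_b=\bar Y_{ba+a-1}-\bar Y_{ba},\qquad
\hat c_b=\frac1{(a-3)\delta}\sum_{k=ba+1}^{ba+a-3}(\bar Y_{k+1}-\bar Y_k)(\bar Y_{k+2}-\bar Y_{k-1}).
$$

The two factors of each product have conditionally independent noise, so no bias correction is needed. Such products go back to Zhou (1996). Xiong, Chen and Wang (2025, 2026) separate the noise in the same way through their window shift and return extension.

The noise-free parts of $R_b$ and $\bar Y_{k+1}-\bar Y_k$ are $\int\gamma_b\,dX$ and $\int g_k\,dX$, for deterministic step functions $\gamma_b$ and $g_k$. Put $\phi_b=\sum_kg_k/((a-3)\delta)$, with the same range of $k$ as in $\hat c_b$. Both $\gamma_b$ and $\phi_b$ are supported in $I_b$, and

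$$
0\le\gamma_b\le1,\qquad\int\gamma_b=\tau-\delta,\qquad0\le\phi_b\le4/\tau,\qquad\int\phi_b=1. \tag{2}
$$

#### 2.2.2 Multi-Scale Estimator

For an integer $D\ge1$, let $\kappa=\sum_{d=1}^D1/d$ and $w_d=1/(\kappa d)$. Define

$$
\hat L_{a,D}=\sum_{d=1}^Dw_d\sum_{b=D}^{G-D-1}R_b\,(\hat c_{b+d}-\hat c_{b-d}), \tag{3}
$$

where an empty sum is zero. The case $D=1$ is a block estimator of the standard type (compare Liu, 2026, Definition 3.1). The scale that varies in (3) is the distance $d\tau$ between the return and the variance windows. Xiong, Chen and Wang instead vary the length of the returns.

The estimator is naturally centered at the weighted response

$$
\Lambda_{a,D}=\sum_{d=1}^Dw_d\sum_{b=D}^{G-D-1}\iint\gamma_b(s)\,\phi_{b+d}(t)\,\lambda(s,t)\,ds\,dt .
$$

## 3 Main Results

### 3.1 An Error Bound for Every Bounded Variance

**Theorem 1.** Under Assumptions 1 and 2, for all $n$, $a\ge4$ and $D\ge1$,

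$$
\|\hat L_{a,D}-\Lambda_{a,D}\|_2\le C\left(\frac1{\sqrt a}+\frac{\omega_c(D\tau)}{\sqrt{\log(1+D)}}\right). \tag{4}
$$

If Assumption 3 also holds, then

$$
\|\Lambda_{a,D}-L\|_2\le C\big(a^{-1}+\beta(D\tau)\big). \tag{5}
$$

The two terms in (4) correspond to the price variation error and the volatility variation error of Aït-Sahalia et al. (2017). The classical theory makes the second term small by shortening the windows. Inequality (4) gives another way to make it small, which works even when $\omega_c(D\tau)$ is of order one.

### 3.2 The Minimax Rate

Define $r_N=r_N(\omega,\beta)$ by (1), and let $h_*$ attain the minimum.

**Theorem 2.** Let $\omega,\beta$ be moduli with $\beta(0+)=0$, and let $N\ge16$.

1. With $a=\max(4,\lceil r_N^{-2}\rceil)$ and $D=\lceil Nh_*r_N^2\rceil$,
$$\sup_{\mathcal P(\omega,\beta)}\|\hat L_{a,D}-L\|_2\le Cr_N .$$
2. There is an absolute constant $C_0$ such that every estimator $T$ satisfies
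$$\sup_{\mathcal P(\omega,\beta)}\mathbb P\big(|T-L|\ge r_N/C_0\big)\ge1/3 .$$
This remains true when the class is restricted to models with $\mu=0$, independent $\mathcal N(0,\varsigma^2)$ noise, and a continuous Itô variance with values in $[1/2,3/2]$. The drift of that variance need not be bounded uniformly in $n$.

**Remark 3.** To obtain Table 1, note that

$$
\frac1{Nh}\le\frac{\omega(h)^2}{\log(1+Nh\,\omega(h)^2)}\le\frac1{Nh}+\omega(h)^2. \tag{6}
$$

For $\omega(h)=h^H$, substitute $h=xN^{-1/(2H+1)}$. The middle term becomes $N^{-2H/(2H+1)}x^{2H}/\log(1+x^{2H+1})$, and the function of $x$ has a positive minimum. For the last two rows, take $h=N^{-1/2}$ for the upper bound. For the lower bound, treat $h\le1/N$ and $h>1/N$ separately.

**Remark 4.** The following calculation explains the lower bound. For a Brownian motion $B$ independent of $W$, consider the variance component

$$\theta\int_0^{t-h}\frac{B_t-B_s}{t-s}\,dW_s ,$$

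whose difference quotient resembles the commutator kernel of Calderón (1965). It can be rewritten as a stochastic integral with respect to $B$, so its response is zero. Its variance is $\theta^2\log(t/h)$.

A unit drift in $B$ cannot be detected reliably, yet it adds $\theta W_{t-h}$ to this component. When $h$ is small, that is indistinguishable from a leverage effect of order $\theta$. A bounded variance thus has room to hide $\theta\asymp(\log(1/h))^{-1/2}$. The proof uses a stopped dyadic version, because the component above is unbounded.

## 4 Practical Aspects: Scales and Confidence Intervals

### 4.1 The Number of Scales

Let $\beta(h)=\sqrt h$. By Theorem 1, a single scale is rate-optimal on a Hölder class with known exponent. With no regularity, the choice $a\asymp\log N$ and $D\asymp\sqrt N$ is rate-optimal. In that case the number of scales must grow.

**Proposition 2.** If $D\tau\le1/8$, there is a noise-free model in $\mathcal P(1,\beta)$ with deterministic variance such that

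$$\|\hat L_{a,D}-L\|_2\ge\frac1{6(1+\log D)} .$$

### 4.2 Inference under Unknown Regularity

Fix $\beta$, a level $\alpha\in(0,1)$ and $N\ge16$. Put $z=\log(\alpha^{-1}\log N)$, and let $\mathcal A$ be the set of powers of two in $[4,N]$. For $a\in\mathcal A$ and $\tau=a\delta$, define

$$
\hat s_a^2=\sum_{b=1}^{G-2}(R_b^2+\tau)(\hat c_{b+1}-\hat c_{b-1})^2,\qquad
\hat r_a=\sqrt z\,\big(\hat s_a+a^{-1/2}\big)+\big(z+\alpha^{-1/2}\big)\beta(\tau)\sqrt{\log N}.
$$

Let $\hat L^*$ be the estimator of Theorem 2 for $\omega\equiv1$. The confidence interval is

$$
\mathcal C=\Big\{x:\ |x-\hat L^*|\le C_*\alpha^{-1/2}r_N(1,\beta)\ \text{ and }\ |x-\hat L_{a,1}|\le C_*\hat r_a\text{ for all }a\in\mathcal A\Big\}.
$$

**Theorem 3.** There is a constant $C_*$, depending only on $K$ and $q$, with the following properties.

1. For every model in $\mathcal P(1,\beta)$, $\ \mathbb P(L\in\mathcal C)\ge1-\alpha$.
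2. Let $\beta(h)=\sqrt h$. The length always satisfies $|\mathcal C|\le C'(\log N)^{-1/2}$, and
$$
\sup_{\mathcal P(h^H,\beta)}\mathbb E|\mathcal C|\le C'
\begin{cases}
N^{-H/(2H+1)}(\log\log N)^{1/2},&0<H<1/2,\\
N^{-1/4}(\log N)^{1/4}(\log\log N)^{3/4},&H=1/2.
\end{cases}
$$
Here $C'$ depends only on $K,q,\alpha$ and $H$.

For $\alpha<1/3$, Theorem 2 shows that even an interval designed for a known $H$ has worst-case expected length at least of order $N^{-H/(2H+1)}$. Dropping every smoothness assumption on the variance therefore costs at most the logarithmic factors above.

The constant $C_*$ from the proof is conservative. It is not needed for point estimation: if $\hat a$ minimizes $\hat r_a$, the proof shows that $|\hat L_{\hat a,1}-L|\le C_*\min_a\hat r_a$ with probability at least $1-\alpha$.

## 5 Conclusion

For continuous prices with bounded coefficients, the leverage effect can be estimated uniformly under finitely dependent noise once the response of expected variance converges at a prescribed speed. Spot variance need not be estimable. Formula (1) gives the best possible error and identifies the gain from averaging over scales. Sharp constants, price jumps and the numerical calibration of the interval remain open.

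## Appendix: Technical Proofs

### A.1 Preliminary Results

Write $\tilde R_b=\int\gamma_b\sigma\,dW$ and $\bar c_b=\int\phi_bc\,dt$. Conditionally on $\mathcal F_{b\tau}$, the variable $\tilde R_b$ is centered and sub-Gaussian with variance proxy $K\tau$.

**Lemma 1.** Under Assumptions 1 and 2,

$$R_b=\tilde R_b+\bar\mu_b+e_b,\qquad\hat c_b=\bar c_b+\eta_b+\rho_b+\nu_b,$$

with the following properties.

(a) The variables $\bar\mu_b,\eta_b,\rho_b$ are $\mathcal F_{(b+1)\tau}$-measurable, and

$$|\bar\mu_b|\le K\tau,\quad\mathbb E[\eta_b\mid\mathcal F_{b\tau}]=0,\quad\mathbb E[\eta_b^4\mid\mathcal F_{b\tau}]\le Ca^{-2},\quad\mathbb E[\rho_b^4\mid\mathcal F_{b\tau}]\le C\delta^2.$$

(b) Given $\mathcal F$, the pairs $(e_b,\nu_b)$ are independent and centered, with $\mathbb E[e_b^2\mid\mathcal F]\le C\delta$ and $\mathbb E[\nu_b^2\mid\mathcal F]\le V_b$. Here $V_b$ is $\mathcal F_{(b+1)\tau}$-measurable and $\mathbb E[V_b^2\mid\mathcal F_{b\tau}]\le Ca^{-2}$.

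*Proof.* Let $\bar\mu_b=\int\gamma_b\mu\,dt$, and let $e_b$ be the noise in $R_b$. The noise-free factors in $\hat c_b$ are $x_k=\int g_k\,dX$ and $x_k^*=\int g_k^*\,dX$, where $g_k^*=g_{k-1}+g_k+g_{k+1}$. The function $g_k^*$ takes values in $[0,1]$, equals one on the support of $g_k$, and is supported in $[(k-1)\delta,(k+3)\delta]$. Hence

$$\int g_k\sigma\,dW\int g_k^*\sigma\,dW-\int g_kc\,dt$$

is a martingale increment over that interval, with conditional $L^4$ norm at most $C\delta$. Let $\eta_b$ be the sum of these terms divided by $(a-3)\delta$. Burkholder's inequality, applied to each residue class of $k$ modulo 4, gives its bound. The remaining terms of $x_kx_k^*$ contain the drift and have conditional $L^4$ norm at most $C\delta^{3/2}$. Their normalized sum is $\rho_b$.

Given $\mathcal F$, the noise averages in the $\bar Y_k$ are independent and centered, with variance at most $(2q+1)\varsigma^2/m\le C\delta$. The $k$th product in $\hat c_b$ involves four distinct averages. So it has conditional mean $x_kx_k^*$ and conditional variance at most $C\delta(x_k^2+x_k^{*2}+\delta)$. Products whose indices differ by at least four are conditionally independent. We may therefore take $V_b=Ca^{-2}\delta^{-1}\sum_k(x_k^2+x_k^{*2}+\delta)$. Different blocks use different averages, which gives the independence in (b). ∎

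We write $R_b^X=\tilde R_b+\bar\mu_b$ and $c_b^X=\bar c_b+\eta_b+\rho_b$ for the noise-free statistics. Put $\psi_d=1/(\kappa d)$ for $1\le|d|\le D$ and $\psi_d=0$ otherwise. Define $(\mathcal Ty)_b=\sum_l\psi_{l-b}\,y_l$. This operator annihilates constants. Its Fourier multiplier has modulus $2\kappa^{-1}|\sum_{d\le D}\sin(dx)/d|$, and these sine sums are classically bounded by 2. Thus

$$\|\mathcal T\|_{\ell^2\to\ell^2}\le4/\kappa. \tag{7}$$

The next lemma controls the feedback from past returns to future variance.

**Lemma 2.** For a set $\mathcal B$ of block indices, let $Z_u^l=\sum_{b\in\mathcal B}\psi_{l-b}\int_0^u\gamma_b\sigma\,dW$. For any set $\mathcal K$ of at most $2D$ block indices,

$$\Xi=\max_{k\in\mathcal K}\ \sup_{u\le(k+1)\tau}\ \sum_{l\ge k}(Z_u^l)^2\qquad\text{satisfies}\qquad\|\Xi\|_2\le C\tau/\kappa .$$

*Proof.* Fix $k$. At $u=(k+1)\tau$, the vector $(Z^l_u)_{l\ge k}$ equals $A\tilde R$, where $A=(\psi_{l-b})$ is indexed by $l\ge k$ and $b\in\mathcal B$, $b\le k$. By (7), $\|A\|_{\rm op}\le4/\kappa$. At most $d+1$ entries have $l-b=d$, so

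$$\|A\|_{\rm HS}^2\le\sum_{d=1}^D\frac{d+1}{\kappa^2d^2}\le\frac2\kappa .$$

Also, $\mathbb E\exp(x^\top\tilde R)\le\exp(K\tau|x|^2/2)$ for every deterministic $x$.

We linearize the square with an independent standard normal vector $\mathbf g$, as in Hsu, Kakade and Zhang (2012). For $\vartheta=\kappa^2/(64K\tau)$,

$$
\mathbb Ee^{\vartheta|A\tilde R|^2}=\mathbb Ee^{\sqrt{2\vartheta}\,\mathbf g^\top A\tilde R}\le\det\big(I-2\vartheta K\tau AA^\top\big)^{-1/2}\le e^{\kappa/16}.
$$

The last step holds because $2\vartheta K\tau AA^\top$ has eigenvalues at most $1/2$ and trace at most $\kappa/16$.

Apply Doob's inequality to the submartingale $\exp\{\vartheta\sum_{l\ge k}(Z^l_u)^2\}$, and take a union bound over $k$. Since $D\le e^\kappa$, this gives $\mathbb P(\Xi>x)\le2e^{2\kappa-\vartheta x}$. Hence $\|\Xi\|_2\le C\kappa/\vartheta\le C\tau/\kappa$. ∎

### A.2 Proof of Proposition 1

Let

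$$\xi_t=(c_{t+h}-c_t)\int_t^{t+h}\sigma\,dW-\int_t^{t+h}\lambda(s,t+h)\,ds.$$

This variable is $\mathcal F_{t+h}$-measurable, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Since $\mathbb E\int_t^{t+h}f(s,t+h)^2ds\le\|c_{t+h}-c_t\|_2^2$, we have $\mathbb E\xi_t^2\le Ch\|c_{t+h}-c_t\|_4^2$. Terms more than $h$ apart are orthogonal, so

$$\Big\|\frac1h\int_0^{1-h}\xi_t\,dt\Big\|_2^2\le\frac2h\int_0^{1-h}\mathbb E\xi_t^2\,dt\le C\omega_c(h)^2 .$$

The drift of $X$ contributes at most $K\omega_c(h)$ in $L^2$. Continuity of translation in $L^4$ gives $\omega_c(h)\to0$. The remaining term is $h^{-1}\int_0^h\int_{h-u}^{1-u}\lambda(s,s+u)\,ds\,du$. By Assumption 3, it is within $K\beta(h)+Kh$ of $L$ in $L^2$. ∎

### A.3 Proof of Theorem 1

In Steps 1–3 we may assume that the sum in (3) is nonempty.

**Step 1: sampling error and noise.** Fix a lag $d$ with $1\le|d|\le D$. By Lemma 1,

$$
R_b\hat c_{b+d}-R_b^X\bar c_{b+d}=\tilde R_b\eta_{b+d}+\bar\mu_b\eta_{b+d}+R_b^X\rho_{b+d}+R_b^X\nu_{b+d}+e_bc_{b+d}^X+e_b\nu_{b+d}.
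$$

We sum each term over the at most $1/\tau$ values of $b$, using $\delta/\tau=1/a$.

- The first term gives martingale differences with second moments at most $C\tau/a$.
- The second and third terms each have $L^2$ norm at most $C\tau a^{-1/2}$.
- Each of the last three terms gives a sequence that is orthogonal conditionally on $\mathcal F$. For $e_b\nu_{b+d}$, this is because the smallest block index in a product of two distinct terms occurs only once. The second moments are at most $C\tau/a$, $C\delta$ and $C\delta/a$.

Every sum thus has $L^2$ norm at most $Ca^{-1/2}$. Since $\sum_d|\psi_d|=2$,

$$\Big\|\hat L_{a,D}-\sum_b(\tilde R_b+\bar\mu_b)(\mathcal T\bar c)_b\Big\|_2\le Ca^{-1/2}. \tag{8}$$

**Step 2: local centering.** Put $h=D\tau$. For $j\ge1$, let $\mathcal B_j$ consist of the summation indices $b$ in $[jD,(j+1)D)$, and keep only the nonempty groups. Let $\mathcal B_j^*$ consist of the block indices in $[(j-1)D,(j+2)D)$. For $l\in\mathcal B_j^*$, set

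$$y_l=\bar c_l-\frac1h\int_{(j-1)h}^{jh}c_s\,ds,\qquad E_j=\tau\sum_{l\in\mathcal B_j^*}\|y_l\|_4^2,$$

suppressing the dependence of $y_l$ on $j$. Then $(\mathcal T\bar c)_b=(\mathcal Ty)_b$ for $b\in\mathcal B_j$. By Jensen's inequality and (2),

$$\tau\sum_j\sum_{l\in\mathcal B_j^*}\mathbb Ey_l^4\le\frac4h\iint_{|t-s|\le3h}\mathbb E|c_t-c_s|^4\,ds\,dt\le24\,\omega_c(3h)^4 .$$

There are at most $3/\tau$ pairs $(j,l)$, and $\omega_c(3h)\le3\omega_c(h)$. The Cauchy–Schwarz inequality and (7) therefore give

$$\sum_jE_j\le C\omega_c(h)^2,\qquad\tau\sum_{b\in\mathcal B_j}\mathbb E(\mathcal Ty)_b^2\le\frac{16E_j}{\kappa^2}. \tag{9}$$

In particular, $\|\sum_b\bar\mu_b(\mathcal T\bar c)_b\|_2\le C\omega_c(h)/\kappa$.

**Step 3: the main term.** Fix $j$. Let $M_u^l=\mathbb E[y_l\mid\mathcal F_u]$, and define $Z^l$ as in Lemma 2 with $\mathcal B=\mathcal B_j$. Integration by parts gives

$$
\sum_{b\in\mathcal B_j}\tilde R_b(\mathcal Ty)_b=\sum_l\int_0^1M_{u-}^l\,dZ_u^l+\sum_l\int_0^1Z_u^l\,dM_u^l+\sum_l\langle Z^l,M^l\rangle_1. \tag{10}
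$$

Each $Z^l$ vanishes up to time $jh$, when the average subtracted in $y_l$ is already known. The last sum in (10) is therefore

$$\sum_{b\in\mathcal B_j}\sum_l\psi_{l-b}\iint\gamma_b(s)\phi_l(t)\lambda(s,t)\,ds\,dt.$$

Terms with $l<b$ vanish, so summing over $j$ gives exactly $\Lambda_{a,D}$.

The first sum in (10) equals $\sum_{b\in\mathcal B_j}\int\gamma_b(u)\sigma_u\,\mathbb E[(\mathcal Ty)_b\mid\mathcal F_u]\,dW_u$. By the Itô isometry and (9), its second moment is at most $CE_j/\kappa^2$.

Consider the second sum. On $(k\tau,(k+1)\tau]$, only the martingales $M^l$ with $l\ge k$ move. The matrix measure $(d[M^l,M^{l'}])$ is positive semidefinite, so its quadratic form is bounded by its trace times the squared norm. The quadratic variation of the second sum is thus at most $\Xi\sum_l[M^l]_1$, where $\mathcal K=\mathcal B_j^*\cap[jD,\infty)$. The Burkholder–Davis–Gundy and Doob inequalities give $\|\sum_l[M^l]_1\|_2\le CE_j/\tau$. By Lemma 2 and the Cauchy–Schwarz inequality, the second moment is at most $CE_j/\kappa$.

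Both sums are martingale increments over $[jh,(j+2)h]$, so groups with $|j-j'|\ge2$ are orthogonal. Adding the even and odd groups separately and using (9),

$$\Big\|\sum_b\tilde R_b(\mathcal T\bar c)_b-\Lambda_{a,D}\Big\|_2^2\le C\omega_c(h)^2/\kappa .$$

Together with (8), Step 2 and $\kappa\ge\log(1+D)$, this proves (4).

**Step 4: the centering.** Let $\Psi(s,t)=\sum_{b,d}w_d\gamma_b(s)\phi_{b+d}(t)$. By (2),

$$0\le\Psi(s,s+u)\le\frac4\tau\sum_dw_d\,1\{|u-d\tau|<\tau\}.$$

The right side has integral 8 and is supported in $(0,2D\tau)$. Minkowski's inequality and Assumption 3 give

$$\Big\|\Lambda_{a,D}-\sum_b\int\gamma_b\ell\,ds\Big\|_2\le8K\beta(2D\tau).$$

Moreover, even when the sum is empty,

$$\Big|L-\sum_b\int\gamma_b\ell\,ds\Big|\le K\min\{1,\ a^{-1}+(2D+1)\tau\}. \tag{11}$$

Since $\beta(h)\ge\min(1,h)$, inequality (5) follows. ∎

### A.4 Proof of Theorem 2

Write $r=r_N$. By (6) and continuity, the minimum in (1) is attained. Also $2N^{-1/2}\le r^2\le2$, where the lower bound uses $\beta(h)^2\ge h$.

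#### A.4.1 Upper Bound

Put $x=Nh_*r^2$ and $y=Nh_*\omega(h_*)^2$. By (1),

$$x\ge y/\log(1+y)\ge\max(1,\sqrt y).$$

Hence $D\le2x$ and $\log(1+y)\le2\log(1+D)$. Since $a\le Cr^{-2}$, we have $D\tau\le Ch_*$. Theorem 1 now bounds the error by

$$C\Big(r+\frac{\omega(h_*)}{\sqrt{\log(1+y)}}+\beta(h_*)\Big)\le Cr .$$

#### A.4.2 Lower Bound

All constants in this subsection are absolute. Put $\theta=\theta_0r$, where the constant $\theta_0>0$ is chosen small at the end.

**Step 1: the range of scales.** Choose $h_1=2^{-j_1}$ with $2\le Nr^2h_1<4$. Then $h_1<2/\sqrt N\le1/2$. Let $j_0$ be the largest $j\in\{0,\dots,j_1-1\}$ with $\beta(2^{-j})\ge r/2$. Put $h_0=2^{-j_0}$ and $\mathcal J=\{j_0+2,\dots,j_1\}$, which may be empty.

If $\mathcal J$ is nonempty, we claim that

$$\omega(h)^2\ge\tfrac34r^2\log(1+h/h_1)\qquad\text{for }h_1\le h\le h_0/2. \tag{12}$$

Indeed, $\beta(h)<r/2$ on this range. So (1) gives $\omega(h)^2\ge\frac34r^2\log(1+y)$ with $y=Nh\,\omega(h)^2$. Multiplying by $Nh$ gives $y/\log(1+y)\ge\frac32h/h_1$. This forces $y\ge1$, and then $y\ge\frac32(\log2)\,h/h_1\ge h/h_1$, which proves (12).

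Taking $h=h_0/2$ and using $\omega\le1$, we obtain

$$\theta^2(j_1-j_0)\le C\theta_0^2 . \tag{13}$$

This also holds when $\mathcal J$ is empty, because then $j_1-j_0=1$.

**Step 2: the two models.** Let $(W^1,W^2,B)$ be a standard Brownian motion under $\mathbb P_0$, with its augmented filtration. Define $d\mathbb P_1=e^{B_1/4-1/32}\,d\mathbb P_0$. Under $\mathbb P_i$, the process $(W^1_t,W^2_t,B_t-it/4)$ is a standard Brownian motion. Put $W=(W^1+W^2)/\sqrt2$.

For real $t$, let $\mathcal I_j(t)=[k2^{-j},(k+1)2^{-j})$ be the dyadic interval of level $j$ containing $t$. Set

$$p_j(t)=(k-1)2^{-j},\qquad Q_j(t)=[p_{j-1}(t),p_j(t)).$$

Then $2^{-j}\le t-p_j(t)<2^{1-j}$, and $Q_j(t)$ is the union of one or two dyadic intervals of level $j$.

Let $U_t=\int_0^t\chi_s\,dW^1_s$, for a $\{0,1\}$-valued process $\chi$ defined below. Set $U=B=0$ at negative times, and write $U(Q)$ and $B(Q)$ for increments over an interval $Q$. With $\Phi$ the standard normal distribution function, put

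$$\zeta(Q)=\frac{\operatorname{sign}B(Q)}{2\Phi(\sqrt{|Q|}/4)-1}.$$

For $Q\subset[0,1]$, we have $|\zeta(Q)|\le C|Q|^{-1/2}$ and $\mathbb E_i\zeta(Q)=i$. For $j\in\mathcal J$, define

$$A_j(t)=\theta\,U(Q_{j-1}(t))\,\zeta(Q_j(t)),\qquad S_j(t)=\sum_{k\in\mathcal J,\,k\le j}A_k(t),$$

and let $S=\sum_{j\in\mathcal J}A_j$. The term $A_j(t)$ vanishes unless $p_{j-1}(t)>0$. Both $A_j$ and $S_j$ are constant on $\mathcal I_j(t)$ and are known at time $p_j(t)$. Under $\mathbb P_0$, the sequence $(S_j(t))_j$ is a martingale, and $\|A_j(t)\|_8\le C\theta$.

The process $\chi$ equals one except where one of two rules sets it to zero. Let $u_0$ be a small absolute constant.

- **Rule (a).** Let $I\subset[0,1)$ be a dyadic interval of level $j$, with $j_0<j\le j_1$. Once $\theta|U_s-U_{\inf I}|$ reaches $u_02^{-j/2}$ in $I$, set $\chi=0$ for the rest of $I$.
- **Rule (b).** If $|S_j(t)|>1/8$ for some $j\in\mathcal J$ and $t\in[0,1)$, set $\chi=0$ from $p_j(t)$ to the end of $\mathcal I_j(t)$.

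These rules define $\chi$ recursively over the intervals of level $j_1$. On each such interval, rule (b) is decided at the left endpoint, and $\chi$ equals one until a stopping time and zero afterwards. Thus $\chi$ is adapted to $(W^1,B)$.

Finally, put

$$
c_t^0=1+\frac1{h_1}\int_{t-h_1}^tS(u)\,du,\qquad
\Delta_t=\frac\theta{h_1}\int_{t-h_1}^t\big(U_t-U_{p_{j_1-1}(u)}\big)\,du,\qquad c_t^1=c_t^0+\Delta_t .
$$

Model $i$ is $X=\int_0^\cdot\sqrt{c^i}\,dW$ under $\mathbb P_i$, observed with independent $\mathcal N(0,\varsigma^2)$ noise. Both variances are continuous Itô processes.

**Step 3: boundedness.** Rule (a) gives $|A_j|\le Cu_0$. It also gives $|\Delta_t|\le Cu_0$, because $t-p_{j_1-1}(u)\le5h_1$ in the integral. Fix $u_0$ so that both bounds are at most $1/8$.

Suppose that $j$ is the first level with $|S_j(t)|>1/8$. By rule (b), $U$ is constant on $[p_j(t),t]$, so $A_k(t)=0$ for $k\ge j+2$. Hence $|S|\le3/8$ always, and $c^0,c^1$ take values in $[1/2,3/2]$.

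The rules act on only a small part of the time axis. By Doob's inequality, rule (a) acts on a given interval with probability at most $\theta^2/u_0^2$. For rule (b), consider the maximal dyadic intervals $\mathcal I_j(t)$ on which $|S_j|>1/8$. The rule acts only on these intervals and their left neighbors of equal length. Their total length is at most $2\,|\{t:\max_j|S_j(t)|>1/8\}|$. Applying Doob's inequality to $(S_j(t))_j$ and using (13),

$$\mathbb E_0\int_0^1(1-\chi_s)\,ds\le C\theta_0^2 .$$

The density $d\mathbb P_1/d\mathbb P_0$ is square integrable. The Markov and Cauchy–Schwarz inequalities therefore give

$$\mathbb P_1\Big(\int_0^1\chi_s\,ds<\tfrac12\Big)\le C\theta_0 . \tag{14}$$

**Step 4: the responses.** Under $\mathbb P_i$, the variable $\zeta(Q_j)-i$ is a stochastic integral over $Q_j$ with respect to $B_t-it/4$. The bounded factor $U(Q_{j-1})$ is known at the start of $Q_j$. Hence $U(Q_{j-1})(\zeta(Q_j)-i)$ is orthogonal to all stochastic integrals with respect to $W$.

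In model 0, this gives $\lambda=0$ and $L=0$. In model 1, the increments $U(Q_{j-1})$ telescope. Up to a constant and orthogonal terms, $c_t^1$ therefore equals

$$\frac\theta{h_1}\int_{t-h_1}^t\big(U_t-U_{p_{j_0}(u)}\big)\,du .$$

Consequently, for $s<t$,

$$\lambda(s,t)=\ell_s\cdot\frac1{h_1}\int_{t-h_1}^t1\{p_{j_0}(u)<s\}\,du,\qquad\ell_s=\theta\chi_s\sqrt{c_s^1/2}.$$

If $t-s<h_0$, then $\lambda(s,t)=\ell_s$. Otherwise $|\lambda(s,t)-\ell_s|\le\theta\le2\theta_0\beta(t-s)$. So Assumption 3 holds for small $\theta_0$. By (14), in model 1,

$$\mathbb P_1(L<\theta/4)\le C\theta_0 . \tag{15}$$

**Step 5: the moduli.** Under either measure, $\|\Delta_t\|_4\le C\theta\sqrt{h_1}$. The process $\Delta-\theta U$ is absolutely continuous, and its derivative has $L^4$ norm at most $C\theta h_1^{-1/2}$. Use the first bound for $h\ge h_1$ and the second for $h<h_1$. This gives

$$\|\Delta_{t+h}-\Delta_t\|_4\le C\theta\sqrt h\le C\theta_0\omega(h).$$

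It remains to treat $c^0$ when $\mathcal J$ is nonempty. Let $h\ge h_1$, and let $J(u)$ count the levels $j\in\mathcal J$ with $\mathcal I_j(u)\ne\mathcal I_j(u+h)$. The other levels cancel in $S(u+h)-S(u)$. Burkholder's inequality under $\mathbb P_0$ gives, for $i=0,1$,

$$\mathbb E_i|S(u+h)-S(u)|^4\le C\big(\mathbb E_0|S(u+h)-S(u)|^8\big)^{1/2}\le C\theta^4J(u)^2 .$$

Level $j$ is counted for a set of $u\in[-h_1,1-h]$ of measure at most $\min(1,2^jh)$. By Minkowski's inequality and (12),

$$
\Big(\int_{-h_1}^{1-h}J(u)^2du\Big)^{1/2}\le\sum_{j\in\mathcal J}\min(1,2^jh)^{1/2}\le C\log\Big(1+\frac{h\wedge(h_0/2)}{h_1}\Big)\le\frac{C\omega(h)^2}{r^2}.
$$

The increments of $S$ at lag $h\ge h_1$ thus have $L^4(du\,d\mathbb P_i)$ norm at most $C\theta_0\omega(h)$. The moving average $c^0$ inherits this bound.

For $h<h_1$, the derivative of $c^0$ is $(S(t)-S(t-h_1))/h_1$. This gives the bound $C\theta_0\omega(h_1)h/h_1\le C\theta_0\omega(h)$. Both models therefore belong to $\mathcal P(\omega,\beta)$ for small $\theta_0$.

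**Step 6: distance between the laws.** First keep the variance $c^0$ and replace $\mathbb P_0$ by $\mathbb P_1$. The Kullback–Leibler divergence between these measures is $1/32$. By Pinsker's inequality, the law of the data changes by at most $1/8$ in total variation.

Next work under $\mathbb P_1$ and replace $c^0$ by $c^1$. We condition on the drivers $(W^1,B)$ of the variance, as do Hoffmann (2002) and Liu (2026). This leaves a Gaussian problem of the type studied by Gloter and Jacod (2001). The observation $Y_0=\varepsilon_0$ is independent of the rest and can be dropped.

Let $\nabla$ be the matrix with $(\nabla y)_1=y_1$ and $(\nabla y)_k=y_k-y_{k-1}$ for $k\ge2$. Conditionally, $\nabla Y$ is Gaussian, with mean and covariance

$$m_k^i=\int_{(k-1)/n}^{k/n}\sqrt{c^i/2}\,dW^1,\qquad\Sigma^i=\operatorname{diag}\Big(\tfrac12\int_{(k-1)/n}^{k/n}c^i\,dt\Big)+\varsigma^2\nabla\nabla^\top .$$

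For $\Gamma=(4n)^{-1}I+\varsigma^2\nabla\nabla^\top$, we have $\Gamma\preceq\Sigma^i\preceq3\Gamma$. Put $v=m^1-m^0$ and $E=\Sigma^1-\Sigma^0$, a diagonal matrix. The formula for the divergence between Gaussian laws bounds the conditional divergence by

$$C\|\Gamma^{-1/2}E\,\Gamma^{-1/2}\|_{\rm HS}^2+v^\top\Gamma^{-1}v\le Cn\sum_kE_{kk}^2(\Gamma^{-1})_{kk}+v^\top\Gamma^{-1}v .$$

For any $x\in\mathbb R^n$, with $x_{n+1}=0$, we have $x_k^2=\sum_{l\ge k}(x_l^2-x_{l+1}^2)\le2|x|\,|\nabla^\top x|$. Therefore

$$(\Gamma^{-1})_{kk}=\sup_x\frac{x_k^2}{x^\top\Gamma x}\le\min\Big(4n,\frac{2\sqrt n}\varsigma\Big)\le8N .$$

The coordinates of $v$ are orthogonal martingale increments, with $\mathbb E_1|v|^2\le\mathbb E_1\int\Delta_t^2dt$. Also $n\sum_kE_{kk}^2\le\int\Delta_t^2dt$. The expected conditional divergence is thus at most

$$CN\,\mathbb E_1\int_0^1\Delta_t^2\,dt\le CN\theta^2h_1\le C\theta_0^2 .$$

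By convexity and Pinsker's inequality, the laws of the data in models 0 and 1 are within $1/8+C\theta_0$ in total variation.

**Step 7: conclusion.** Let $\mathbb Q_i$ denote probability in model $i$. For any estimator $T$, Step 6 and (15) give

$$
\sum_{i=0}^1\mathbb Q_i\big(|T-L|\ge\tfrac\theta8\big)\ge\mathbb Q_0\big(T\ge\tfrac\theta8\big)+\mathbb Q_1\big(T<\tfrac\theta8\big)-\mathbb Q_1\big(L<\tfrac\theta4\big)\ge\frac78-C\theta_0 .
$$

For small $\theta_0$, the right side is at least $2/3$. This proves part 2 with $C_0=8/\theta_0$. ∎

### A.5 Proof of Proposition 2

Take $\mu=0$, no noise, and $c_t=1+\frac12\sin(\pi b/(2D))$ for $b\tau\le t<(b+1)\tau$. Then $L=0$, the blocks are independent, and $\mathbb E\hat c_b=\bar c_b$. It follows that $\mathbb E[\hat L_{a,D}R_b]=(\mathcal T\bar c)_b\,\mathbb ER_b^2$ for each summation index $b$. By (2), $\mathbb ER_b^2\ge\tau/4$. Bessel's inequality gives

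$$\mathbb E\hat L_{a,D}^2\ge\frac\tau4\sum_b(\mathcal T\bar c)_b^2=\frac\tau4\Big(\sum_{d=1}^Dw_d\sin\frac{\pi d}{2D}\Big)^2\sum_b\cos^2\frac{\pi b}{2D}.$$

The sum over $d$ is at least $1/\kappa$, because $\sin(\pi d/(2D))\ge d/D$. The squared cosines average to $1/2$ over any $2D$ consecutive indices. Since $G\ge8D$, their sum is at least $(G-4D)/2\ge1/(8\tau)$. Thus $\mathbb E\hat L_{a,D}^2\ge1/(32\kappa^2)$, and $\kappa\le1+\log D$. ∎

### A.6 Proof of Theorem 3

If $\tau>1/3$, then $\hat L_{a,1}=0$ and $|L|\le C\hat r_a$. So fix $a\in\mathcal A$ with $\tau\le1/3$. Let $\hat d_b=\hat c_{b+1}-\hat c_{b-1}$, and define $d_b^X$ and $\bar d_b$ in the same way from $c^X$ and $\bar c$. Write

$$\mathbb E_b=\mathbb E[\,\cdot\mid\mathcal F_{(b-1)\tau}],\qquad\Lambda_b=\iint\gamma_b(s)\phi_{b+1}(t)\lambda(s,t)\,ds\,dt .$$

**Step 1: moments.** Lemma 1 gives

$$
\mathbb E\big[(R_b^2+\tau)(\hat d_b-\bar d_b)^2\mid\mathcal F\big]\le C\big((R_b^X)^2+\tau\big)\big(V_{b-1}+V_{b+1}+(d_b^X-\bar d_b)^2\big). \tag{16}
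$$

The right side is $\mathcal F_{(b+2)\tau}$-measurable, and its $\mathbb E_b$-expectation is at most $C\tau/a$. Also $\mathbb E[(R_b^2+\tau)\bar d_b^2]\le C\tau\|\bar d_b\|_4^2$. Since $\phi_{b+1}$ is the translate of $\phi_{b-1}$ by $2\tau$, Jensen's inequality gives $\tau\sum_b\mathbb E\bar d_b^4\le4\omega_c(2\tau)^4$. Hence

$$\mathbb E\hat s_a^2\le C\big(\omega_c(\tau)^2+a^{-1}\big). \tag{17}$$

**Step 2: an exponential inequality.** We adapt a self-normalization argument of Fan, Grama and Liu (2015). Fix a sign and put $\xi_b=\pm R_b\hat d_b-K\tau|\hat d_b|$. By conditional independence, Jensen's inequality and $|\bar\mu_b|\le K\tau$,

$$\mathbb E[\xi_b\mid\mathcal F]\le\pm\tilde R_bd_b^X.$$

By Lemma 1(a),

$$\big|\mathbb E_b[\tilde R_bd_b^X-\Lambda_b]\big|=\big|\mathbb E_b[\tilde R_b\rho_{b+1}]\big|\le C\tau a^{-1/2}.$$

Moreover, $|\xi_b|\le u_b+v_b$, where

$$u_b=K(|\tilde R_b|+2K\tau),\qquad v_b=K|e_b|+(|R_b|+K\tau)|\hat d_b-\bar d_b| .$$

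For every real $x$, $e^{x-x^2}\le1+x+x^21\{|x|>1/2\}$. Therefore, for $\vartheta>0$,

$$e^{\vartheta\xi_b-\vartheta^2\xi_b^2}\le1+\vartheta\xi_b+4\vartheta^2u_b^21\{\vartheta u_b>1/4\}+4\vartheta^2v_b^2 .$$

Let $\vartheta\le\vartheta_0=(C_1\tau\log N)^{-1/2}$, with $C_1$ large enough in terms of $K$. The sub-Gaussian tail of $\tilde R_b$ gives

$$\mathbb E_b\big[u_b^21\{\vartheta u_b>1/4\}\big]\le C\tau/N\le C\tau/a.$$

The term $v_b^2$ is controlled by (16) and Lemma 1(b). Thus $\mathbb E[e^{\vartheta\xi_b-\vartheta^2\xi_b^2}\mid\mathcal F]\le F_b$ for a nonnegative $\mathcal F_{(b+2)\tau}$-measurable variable $F_b$ with

$$\mathbb E_bF_b\le\exp\big\{\pm\vartheta\,\mathbb E_b\Lambda_b+C\tau(\vartheta a^{-1/2}+\vartheta^2/a)\big\}.$$

Restrict $b$ to one residue class modulo 3. The $\xi_b$ are then independent given $\mathcal F$. Conditioning first on $\mathcal F$, and then backwards in time, yields

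$$
\mathbb E\exp\Big\{\vartheta\sum_b(\xi_b\mp\mathbb E_b\Lambda_b)-\vartheta^2\sum_b\xi_b^2-C(\vartheta a^{-1/2}+\vartheta^2/a)\Big\}\le1. \tag{18}
$$

**Step 3: uniformity in the scale.** Put $s=\hat s_a+a^{-1/2}$. Note that $\sum_b\xi_b^2\le C\hat s_a^2$ and $\tau\sum_b|\hat d_b|\le\hat s_a$. By (17), with probability at least $1-\alpha/4$, we have $s^2\le C\alpha^{-1}\log N$ for every $a$. On this event, $\min(\vartheta_0,\sqrt z/s)$ is within a factor two of a point of the grid

$$\{\vartheta_02^{-i}:0\le i\le C\log(N/\alpha)\}.$$

Apply Markov's inequality to (18) for every grid point, residue class, sign and $a$. There are at most $C\log^2(N/\alpha)$ cases. With probability at least $1-\alpha/4$, for all $a$ and all grid points $\vartheta$,

$$\Big|\hat L_{a,1}-\sum_b\mathbb E_b\Lambda_b\Big|\le C\big(s+\vartheta s^2+z/\vartheta\big).$$

At the grid point just identified, the right side is at most $C(\sqrt z\,s+z\sqrt{\tau\log N})\le C\hat r_a$.

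**Step 4: coverage.** Let $L_b=\int\gamma_b\ell\,ds$. By the Cauchy–Schwarz inequality, (2) and Assumption 3,

$$\Big\|\sum_b\mathbb E_b[\Lambda_b-L_b]\Big\|_2^2\le\frac1\tau\sum_b\mathbb E(\Lambda_b-L_b)^2\le C\beta(\tau)^2 .$$

The variables $L_b-\mathbb E_bL_b$ are bounded by $2K\tau$ and are orthogonal within each parity class. Their sum therefore has $L^2$ norm at most $C\sqrt\tau\le C\beta(\tau)$.

Now use (11), Chebyshev's inequality and a union bound over $a$. With probability at least $1-\alpha/4$, for all $a$,

$$\Big|\sum_b\mathbb E_b\Lambda_b-L\Big|\le C\beta(\tau)\sqrt{\alpha^{-1}\log N}+K/a\le C\hat r_a .$$

Finally, Theorem 2 gives $|\hat L^*-L|\le C\alpha^{-1/2}r_N(1,\beta)$ with probability at least $1-\alpha/4$. The four events together prove part 1.

**Step 5: length.** The interval around $\hat L^*$ gives the deterministic bound. Also $\mathbb E|\mathcal C|\le2C_*\min_a\mathbb E\hat r_a$. On $\mathcal P(h^H,\sqrt h)$, inequality (17) gives

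$$\mathbb E\hat r_a\le C\sqrt z\,\big(\tau^H+(N\tau)^{-1/2}\big)+\big(z+\alpha^{-1/2}\big)\sqrt{\tau\log N}.$$

Take $\tau\asymp N^{-1/(2H+1)}$ when $H<1/2$, and $\tau\asymp(Nz\log N)^{-1/2}$ when $H=1/2$. This proves part 2. ∎

## References

Aït-Sahalia, Y., Fan, J., Laeven, R. J. A., Wang, C. D. and Yang, X. (2017). Estimation of the continuous and discontinuous leverage effects. *Journal of the American Statistical Association* 112, 1744–1758.

Andersen, T. G. and Bollerslev, T. (1997). Intraday periodicity and volatility persistence in financial markets. *Journal of Empirical Finance* 4, 115–158.

Bergomi, L. and Guyon, J. (2012). Stochastic volatility's orderly smiles. *Risk*, May, 60–66.

Black, F. (1976). Studies of stock price volatility changes. *Proceedings of the Business and Economic Statistics Section, American Statistical Association*, 177–181.

Calderón, A. P. (1965). Commutators of singular integral operators. *Proceedings of the National Academy of Sciences* 53, 1092–1099.

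Chen, Z., Cheng, M., Wang, C. D. and Xiong, Z. (2026). High-frequency inference for the leverage effect under rough volatility with microstructure noise. arXiv:2611.00965.

Christie, A. A. (1982). The stochastic behavior of common stock variances. *Journal of Financial Economics* 10, 407–432.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electronic Journal of Probability* 20, no. 1.

Fouque, J.-P., Papanicolaou, G., Sircar, R. and Sølna, K. (2003). Short time-scale in S&P500 volatility. *Journal of Computational Finance* 6(4), 1–23.

Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018). Volatility is rough. *Quantitative Finance* 18, 933–949.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications* 97, 147–170.

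Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Kalnina, I. and Xiu, D. (2017). Nonparametric estimation of the leverage effect: a trade-off between robustness and efficiency. *Journal of the American Statistical Association* 112, 384–396.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Russo, F. and Vallois, P. (1995). The generalized covariation process and Itô formula. *Stochastic Processes and their Applications* 59, 81–104.

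Wang, C. D. and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. *Journal of the American Statistical Association* 109, 197–215.

Xiong, Z., Chen, Z. and Wang, C. D. (2025). Holistic multi-scale inference of the leverage effect: efficiency under dependent microstructure noise. arXiv:2505.08654.

Xiong, Z., Chen, Z. and Wang, C. D. (2026). When does averaging across scales work? Estimating the leverage effect under dependent noise. Revision of arXiv:2505.08654, December 2026.

Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. *Journal of Business & Economic Statistics* 14, 45–52.
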